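# A short proof of the complexity of Potra's path following algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potra used the Kantorovich Theorem to construct a path following algorithm for monotone horizontal linear complementarity problems of dimension $n\ge2$. He proved that, from a strictly feasible and suitably centered point, it reduces the complementarity gap from $\epsilon_0$ to $\epsilon$ in $O(\sqrt n\log(\epsilon_0/\epsilon))$ Newton or simplified Newton steps. We give a short, self-contained proof, valid for all admissible parameters $0<\kappa_1<\kappa_2<1/2$. It uses neither the Kantorovich Theorem nor the existence of the central path. One inequality, obtained from the complementarity residual, covers both kinds of steps. The resulting bounds on the step length and on the number of inner steps are never worse than Potra's.

**Key words.** Linear complementarity problem – Interior point algorithm – Path-following – Simplified Newton method

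## 1. Introduction

A path following method alternates between lowering the parameter $\tau$ of the central path and moving toward the corresponding central point $z(\tau)$. Renegar and Shub [10] analyzed several such methods through the Kantorovich Theorem. Potra [9] built the affine invariant form of that theorem [2] into the algorithm itself. His method lowers $\tau$ until the Kantorovich quantity $\kappa(z,\tau)$ reaches a threshold $\kappa_2<1/2$. It then takes Newton or simplified Newton steps until $\kappa(z,\tau)$ is at most a smaller threshold $\kappa_1$.

The main result of [9] concerns monotone problems and a strictly feasible start within the threshold $\kappa_1$. It says that each relative reduction of $\tau$ is at least a constant times $n^{-1/2}$, and that the number of inner steps is bounded in terms of $\kappa_1$ and $\kappa_2$ alone. The proof takes from the Kantorovich Theorem bounds on the distance to $z(\tau)$. The algorithm does not test this distance, so the bounds have to be converted back into bounds on $\kappa$. The whole analysis involves two further proximity measures, six lemmas and several corollaries.

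We avoid the conversion by never referring to $z(\tau)$. The equations are quadratic, so the residual after a simplified Newton step is an explicit difference of two products, and it is easily seen to contract. With $\ell(t)=t/(2(1-t))$, this shows that $j$ simplified Newton steps replace $\kappa<1/2$ by a value $\kappa^+$ with

$$\ell(\kappa^+)\le \ell(\kappa)^2\,\bigl(1-\sqrt{1-2\kappa}\bigr)^{j-1}.$$

The case $j=1$ is the quadratic convergence of Newton's method, which therefore needs no separate analysis. The reduction of $\tau$ is estimated from the convexity of $\kappa(z,\cdot)$ and a single Cauchy–Schwarz inequality applied to two test vectors.

Several ingredients are known. Following the complementarity residual is the standard way to analyze one Newton step in a short-step method; see Kojima, Mizuno and Yoshise [6], Wright [11], and the recent work of Ma, Végh and Vladu [7] on sufficient matrices. Gonzaga [3] studied a largest-step method, and Gonzaga and Bonnans [4] proved $O(\sqrt nL)$ complexity for a version with simplified Newton steps. These papers concern other algorithms and neighborhoods. Our recursion (8) is the multiple corrector iteration considered by Carpenter, Lustig, Mulvey and Shanno [1]. The invariant ball and the contraction factor used to analyze it come from the classical argument for the simplified Newton method [5], which takes only a few lines here. The function $\ell$ resembles the one in the Newton decrement estimate of Nesterov and Nemirovskii [8]. Lemma 1 and the first estimate of Lemma 2 appear, in essence, in [9], and we prove them again. Our contribution is the direct route from these facts to the full result of [9], with constants at least as good.

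Section 2 describes the problem and the algorithm. Section 3 contains two elementary lemmas. Section 4 proves the complexity theorem and then compares its constants with those of [9].

Products, quotients, square roots and inequalities of vectors are taken componentwise. We write $e$ for the vector of ones, $e_i$ for the $i$th unit vector, and $\|\cdot\|$ for the Euclidean norm. The diagonal matrices with diagonals $x$ and $s$ are $X$ and $S$. Vectors of $\mathbb R^{2n}$ are written as pairs, such as $z=(x,s)$ and $h=(u,v)$.

## 2. The linear complementarity problem

Let $n\ge2$, $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) asks for $x,s\ge0$ with $xs=0$ and $Qx+Rs=b$. We always assume that it is *monotone*:

$$Qu+Rv=0\quad\Longrightarrow\quad u^Tv\ge0 .$$

It is *skew-symmetric* if $Qu+Rv=0$ implies $u^Tv=0$. Put $\varsigma=1$ in the skew-symmetric case and $\varsigma=\sqrt2$ otherwise, so that $\varsigma\le\sqrt n$.

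The strictly feasible set is $\mathcal F^0=\{(x,s)>0: Qx+Rs=b\}$. For $\tau\ge0$ let

$$F_\tau(z)=\begin{bmatrix}xs-\tau e\\ Qx+Rs-b\end{bmatrix},\qquad F'(z)=\begin{bmatrix}S&X\\ Q&R\end{bmatrix}.$$

Since $F_\tau$ is quadratic, for every $h=(u,v)$ we have

$$F_\tau(z+h)=F_\tau(z)+F'(z)h+(uv,0). \tag{1}$$

For $z\in\mathcal F^0$ define

$$\mu(z)=\frac{x^Ts}{n},\qquad m(z)=\min_i x_is_i,\qquad |h|_z^2=\frac1{m(z)}\sum_{i=1}^n\Bigl(\frac{s_i}{x_i}u_i^2+\frac{x_i}{s_i}v_i^2\Bigr).$$

The matrix $F'(z)$ is nonsingular by Lemma 1 below. Potra's proximity measure is

$$\kappa(z,\tau)=|F'(z)^{-1}F_\tau(z)|_z .$$

This is the product $\alpha(z,\tau)\,\omega(z)$ of [9], with the factor $\omega(z)=m(z)^{-1/2}$ absorbed into the norm.

**Algorithm 1** (Potra [9]). The input consists of $0<\kappa_1<\kappa_2<1/2$, a tolerance $\epsilon>0$, and $z^0\in\mathcal F^0$ with $\kappa(z^0,\mu(z^0))\le\kappa_1$. Put $\tau_0=\mu(z^0)$. For $k=0,1,\dots$ perform the following outer iteration.

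1. Find the largest $\theta\in(0,1)$ with $\kappa(z^k,(1-\theta)\tau_k)\le\kappa_2$, and put $\tau_{k+1}=(1-\theta)\tau_k$.
2. (Inner iteration.) Starting from $z=z^k$, repeat either the Newton step $z\leftarrow z-F'(z)^{-1}F_{\tau_{k+1}}(z)$ or the simplified Newton step $z\leftarrow z-F'(z^k)^{-1}F_{\tau_{k+1}}(z)$, until $\kappa(z,\tau_{k+1})\le\kappa_1$.
3. Put $z^{k+1}=z$, and stop if $(x^{k+1})^Ts^{k+1}\le\epsilon$.

The kind of step may be chosen anew in each outer iteration.

## 3. Some technical results

In this section $z\in\mathcal F^0$ is fixed. We abbreviate $\mu=\mu(z)$, $m=m(z)$ and $|\cdot|=|\cdot|_z$.

**Lemma 1.** *(a) The matrix $F'(z)$ is nonsingular, and the linear map $Ha:=F'(z)^{-1}(a,0)$ satisfies*

$$|Ha|\le\frac1{\sqrt m}\Bigl\|\frac a{\sqrt{xs}}\Bigr\|\le\varsigma\,|Ha|,\qquad a\in\mathbb R^n. \tag{2}$$

*In particular,*

$$|Ha|\le\frac{\|a\|}m,\qquad \kappa(z,\tau)=|H(xs-\tau e)|\le\frac{\|xs-\tau e\|}{m}. \tag{3}$$

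*(b) For all $h=(u,v)$ and $h'=(u',v')$,*

$$\|uv-u'v'\|\le\tfrac m2\,|h+h'|\,|h-h'|. \tag{4}$$

*(c) If $|h|<1$, then $z+h>0$.*

*Proof.* Let $d=\sqrt{s/x}$, so that $m|h|^2=\|du\|^2+\|v/d\|^2$.

(a) If $F'(z)h=(a,0)$, then $Qu+Rv=0$ and $du+v/d=a/\sqrt{xs}$. Hence

$$\|a/\sqrt{xs}\|^2=m|h|^2+2u^Tv .$$

Here $0\le2u^Tv\le m|h|^2$, and $u^Tv=0$ in the skew-symmetric case. Taking $a=0$ shows that $F'(z)$ is nonsingular, and (2) follows. Since $xs\ge me$, (2) implies (3).

(b) Write $h+h'=(p,q)$ and $h-h'=(p',q')$. Then $2(uv-u'v')=pq'+p'q$, and by the Cauchy–Schwarz inequality

$$\|pq'+p'q\|\le\|dp\|\,\|q'/d\|+\|q/d\|\,\|dp'\|\le m\,|h+h'|\,|h-h'| .$$

(c) Since $x_is_i\ge m$, we have $(u_i/x_i)^2+(v_i/s_i)^2\le|h|^2<1$ for every $i$. □

The second lemma says that $\tau$, $\mu$ and $m$ are close to one another when $\kappa(z,\tau)$ is small.

**Lemma 2.** *If $\tau>0$ and $\kappa(z,\tau)\le\kappa<1/2$, then*

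$$|\tau-\mu|\le\frac{\varsigma\kappa}{\sqrt n}\,\mu,\qquad \tau\ge(1-\kappa)m,\qquad \mu\le(1+\varsigma\kappa)m. \tag{5}$$

*Proof.* By the Cauchy–Schwarz inequality and (2), every $c\in\mathbb R^n$ satisfies

$$\bigl(c^T(xs-\tau e)\bigr)^2\le(\varsigma\kappa)^2\,m\sum_{l=1}^n c_l^2x_ls_l .$$

The choice $c=e/n$ gives $(\mu-\tau)^2\le(\varsigma\kappa)^2m\mu/n$. As $m\le\mu$ and $\varsigma\le\sqrt n$, the first two claims follow. The choice $c=e/n-e_i$, where $x_is_i=m$, gives

$$(\mu-m)^2\le(\varsigma\kappa)^2\,m\Bigl(m+\frac{\mu-2m}n\Bigr).$$

If $\mu\ge2m$, the right side would be at most $(\varsigma\kappa)^2(\mu-m)^2$, which is impossible because $\varsigma\kappa<1$. So $\mu<2m$, and the right side is at most $(\varsigma\kappa m)^2$. □

## 4. Polynomial complexity

We first treat the inner iteration. Let

$$\ell(t)=\frac t{2(1-t)},\qquad 0\le t<1 .$$

This function is increasing, $\ell(1/2)=1/2$, and $\ell(ct)\le c\,\ell(t)$ for $0\le c\le1$.

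**Proposition 1.** *Let $z\in\mathcal F^0$, $\tau>0$ and $\kappa(z,\tau)\le\kappa<1/2$. Put $\xi=1-\sqrt{1-2\kappa}$, and define*

$$y^0=z,\qquad y^{j+1}=y^j-F'(z)^{-1}F_\tau(y^j). \tag{6}$$

*Then for all $j\ge1$ we have $y^j\in\mathcal F^0$, $\kappa(y^j,\tau)\le\kappa$, and*

$$\ell\bigl(\kappa(y^j,\tau)\bigr)\le\ell(\kappa)^2\,\xi^{j-1}, \tag{7}$$

*with the convention $\xi^0=1$. In the skew-symmetric case, $\mu(y^j)=\tau$ for all $j\ge1$.*

*Proof.* We use $m$, $H$ and $|\cdot|$ at the point $z$. Write $y^j=z+h^j$ with $h^j=(u^j,v^j)$. By (1), the iteration (6) reads

$$h^0=0,\qquad h^{j+1}=H(\tau e-xs-u^jv^j)=h^1-H(u^jv^j). \tag{8}$$

Thus for $j\ge1$ we have $Qu^j+Rv^j=0$ and $su^j+xv^j=\tau e-xs-u^{j-1}v^{j-1}$. The residual $r^j=(x+u^j)(s+v^j)-\tau e$ therefore satisfies

$$r^j=u^jv^j-u^{j-1}v^{j-1},\qquad h^{j+1}-h^j=-Hr^j. \tag{9}$$

In the skew-symmetric case this gives $e^Tr^j=0$, that is, $\mu(y^j)=\tau$.

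We have $|h^1|\le\kappa$. By (8), (3), and (4) with $h'=0$, it follows that $|h^{j+1}|\le\kappa+\frac12|h^j|^2$. Since $\xi=\kappa+\frac12\xi^2$, induction gives $|h^j|\le\xi<1$. So $y^j\in\mathcal F^0$ by Lemma 1(c).

Next, (9), (4) and (3) give

$$\|r^1\|\le\tfrac12\kappa^2m,\qquad \|r^{j+1}\|\le m\,\xi\,|Hr^j|\le\xi\,\|r^j\| .$$

Hence $\|r^j\|\le\frac12\kappa^2\xi^{j-1}m$. By (5),

$$m(y^j)\ge\tau-\|r^j\|\ge\bigl(1-\kappa-\tfrac12\kappa^2\bigr)m .$$

Applying (3) at the point $y^j$, we obtain

$$\kappa(y^j,\tau)\le\frac{\|r^j\|}{m(y^j)}\le g\,\xi^{j-1},\qquad\text{where}\quad g=\frac{\kappa^2}{2-2\kappa-\kappa^2}\le\kappa .$$

Finally, $2\kappa^2\le\kappa$ implies

$$\ell(g)=\frac{\kappa^2}{4(1-\kappa-\kappa^2)}\le\frac{\kappa^2}{4(1-\kappa)^2}=\ell(\kappa)^2,$$

and (7) follows from $\ell(g\xi^{j-1})\le\xi^{j-1}\ell(g)$. □

To state the main result, put $\ell_1=\ell(\kappa_1)$, $\ell_2=\ell(\kappa_2)$, $\xi_2=1-\sqrt{1-2\kappa_2}$, and

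$$\chi=\frac{\kappa_2-\kappa_1}{\sqrt{1+\varsigma\kappa_1}},$$

$$\mathcal N=\min\{j\ge1:\ \ell_2^{\,2^j}\le\ell_1\}=\Bigl\lceil\log_2\frac{\log\ell_1}{\log\ell_2}\Bigr\rceil,$$

$$\mathcal S=\min\{j\ge1:\ \ell_2^{\,2}\,\xi_2^{\,j-1}\le\ell_1\}=1+\max\Bigl\{0,\Bigl\lceil\frac{\log(\ell_1/\ell_2^2)}{\log\xi_2}\Bigr\rceil\Bigr\}.$$

None of these numbers depends on $n$.

**Theorem 1.** *Let the HLCP be monotone, with $n\ge2$. Let $0<\kappa_1<\kappa_2<1/2$, let $z^0\in\mathcal F^0$ satisfy $\kappa(z^0,\mu(z^0))\le\kappa_1$, and let $0<\epsilon<\epsilon_0:=(x^0)^Ts^0$. Then Algorithm 1 is well defined and has the following properties.*

1. *Every point it generates lies in $\mathcal F^0$, and $|\tau_k-\mu(z^k)|\le\varsigma\kappa_1\mu(z^k)/\sqrt n$. In the skew-symmetric case, $\tau_k=\mu(z^k)$.*
2. *In every outer iteration, $\theta\ge\chi/\sqrt n$.*
3. *Every inner iteration ends after at most $\mathcal N$ Newton steps, or at most $\mathcal S$ simplified Newton steps.*
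4. *The number of outer iterations is at most*
$$K=\Bigl\lceil\frac{\sqrt n\,\log(\epsilon_0/\epsilon)+2\varsigma\kappa_1}{\chi}\Bigr\rceil .$$

*The total number of steps is therefore at most $K\max\{\mathcal N,\mathcal S\}$. For fixed $\kappa_1,\kappa_2$ and, say, $\epsilon\le\epsilon_0/2$, this is $O(\sqrt n\log(\epsilon_0/\epsilon))$.*

*Proof.* Suppose that $z=z^k\in\mathcal F^0$ and $\tau=\tau_k>0$ satisfy $\kappa(z,\tau)\le\kappa_1$, as they do for $k=0$. We analyze one outer iteration.

The function $f(t)=\kappa(z,(1-t)\tau)$ is the norm of an affine function of $t$, so it is continuous and convex. We have $f(0)\le\kappa_1$. Also $f(1)=|H(xs)|$ and $\|\sqrt{xs}\|^2=n\mu$, so (2) and (5) give

$$1\le\frac1\varsigma\sqrt{\frac{n\mu}m}\le f(1)\le\sqrt{\frac{n\mu}m}\le\sqrt{n(1+\varsigma\kappa_1)} .$$

As $f(0)<\kappa_2<f(1)$, there is a largest $\theta\in(0,1)$ with $f(\theta)\le\kappa_2$, and it satisfies $f(\theta)=\kappa_2$. By convexity,

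$$\kappa_2\le(1-\theta)f(0)+\theta f(1)\le\kappa_1+\theta\sqrt{n(1+\varsigma\kappa_1)} .$$

This is assertion 2.

Simplified Newton steps generate the sequence (6) with target $\tau_{k+1}$. By Proposition 1 with $\kappa=\kappa_2$, they stay in $\mathcal F^0$, and after $j$ steps $\ell(\kappa(\cdot,\tau_{k+1}))\le\ell_2^2\xi_2^{j-1}$. A Newton step is the case $j=1$ of Proposition 1, applied at the current point. So Newton steps also stay in $\mathcal F^0$, and each one replaces $\ell(\kappa(\cdot,\tau_{k+1}))$ by at most its square. After $j$ Newton steps this quantity is at most $\ell_2^{2^j}$. The inner iteration stops once it is at most $\ell_1$, which proves assertion 3.

We now have $z^{k+1}\in\mathcal F^0$ and $\kappa(z^{k+1},\tau_{k+1})\le\kappa_1$, so the argument applies to every $k$ by induction. Assertion 1 follows from (5), the last claim of Proposition 1, and $\tau_0=\mu(z^0)$.

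Finally, $1/(1-t)\le\exp(2t)$ for $0\le t\le1/2$. Assertions 1 and 2 therefore give

$$(x^k)^Ts^k\le\frac{n\tau_k}{1-\varsigma\kappa_1/\sqrt n}\le\epsilon_0\exp\Bigl(\frac{2\varsigma\kappa_1-k\chi}{\sqrt n}\Bigr).$$

The right side is at most $\epsilon$ for $k=K$. □

This completes the proof of the complexity result. It remains to check that nothing has been lost in the constants, so we recall those of [9, Corollary 4 and Theorem 2]. For $i=1,2$ let

$$\psi_i=1+\eta_i+\sqrt{2\eta_i+\eta_i^2},$$

where $\eta_i=\kappa_i^2/2$ in the skew-symmetric case and $\eta_i=\kappa_i^2/(1-\kappa_i^2)$ otherwise. Potra's step length constant is

$$\chi_P=\frac{\kappa_2-\kappa_1}{\gamma\sqrt{\psi_1}},$$

where $\gamma$ is $\sqrt{1+\varsigma^2\kappa_1^2/2}$ or $1+\varsigma\kappa_1/\sqrt2$, depending on the problem class and the kind of step. Put

$$\Delta=\sqrt{1-2\kappa_2},\qquad \lambda=\frac{1-\Delta-\kappa_2}{\kappa_2},\qquad \zeta=\frac{(1-\varsigma\kappa_2/\sqrt2)(1-\lambda^2)\,\kappa_1}{2\sqrt2\,\Delta\,(\sqrt{\psi_2}+1-\Delta)(1+\kappa_1)} .$$

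His bounds on the number of inner steps are

$$\mathcal N_P=\min\{j\ge1:\lambda^{2^j}\le\zeta\},\qquad \mathcal S_P=\min\{j\ge1:\lambda^2\xi_2^{j-1}\le\zeta\}.$$

Here a value below $1$ in the formulas of [9] is read as $1$, since an inner iteration always takes a step.

**Corollary 1.** *For all $0<\kappa_1<\kappa_2<1/2$, in both the monotone and the skew-symmetric case,*

$$\chi\ge\chi_P,\qquad \mathcal N\le\mathcal N_P,\qquad \mathcal S\le\mathcal S_P .$$

*Thus Theorem 1 implies Proposition 1, Corollary 4, Theorem 2 and Corollary 5 of [9].*

*Proof.* Since $2\eta_1\ge\varsigma^2\kappa_1^2$, we have $\psi_1\ge1+\varsigma\kappa_1$. Together with $\gamma\ge1$, this gives $\chi\ge\chi_P$.

For the other two inequalities it suffices to show that $\ell_2\le\lambda$ and $\zeta\le\ell_1$. Substituting $\kappa_2=(1-\Delta^2)/2$ gives $\lambda=(1-\Delta)/(1+\Delta)$, and so

$$\ell_2=\frac{1-\Delta^2}{2(1+\Delta^2)}\le\frac{1-\Delta^2}{(1+\Delta)^2}=\lambda .$$

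Moreover $1-\lambda^2=4\Delta/(1+\Delta)^2$, $\psi_2\ge1$, and $\sqrt2-\varsigma\kappa_2\le\frac32-\kappa_2=1+\frac12\Delta^2$. As $0<\Delta<1$, we obtain

$$\zeta\le\frac{(\sqrt2-\varsigma\kappa_2)\,\kappa_1}{(1+\Delta)^2(2-\Delta)}\le\frac{(1+\Delta^2/2)\,\kappa_1}{2+3\Delta-\Delta^3}\le\frac{\kappa_1}2\le\ell_1 .\qquad\square$$

We close with the choice $\kappa_2=2\kappa_1$, for which [9] reports numerical values.

**Corollary 2.** *Under the hypotheses of Theorem 1, if $\kappa_2=2\kappa_1\le1-1/\sqrt3\approx0.4226$, then every inner iteration consists of a single step.*

*Proof.* For $\kappa_2=2\kappa_1$, the inequality $\ell_2^2\le\ell_1$ reads $\kappa_2(2-\kappa_2)\le2(1-\kappa_2)^2$. This is equivalent to $3(1-\kappa_2)^2\ge1$. □

The table compares the constants for general monotone problems. The entries for $\chi$ and $\chi_P$ are lower bounds. The last three columns are taken from [9, Corollaries 6 and 7].

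| $(\kappa_1,\kappa_2)$ | $\chi$ | $\mathcal N$ | $\mathcal S$ | $\chi_P$ (Newton / simplified) | $\mathcal N_P$ | $\mathcal S_P$ |
|---|---|---|---|---|---|---|
| $(.12,\ .24)$ | .110 | 1 | 1 | .1 / .098 | 1 | 1 |
| $(.21,\ .42)$ | .184 | 1 | 1 | .17 / .149 | 2 | 5 |
| $(.24,\ .48)$ | .207 | 2 | 3 | .196 / .162 | 3 | 12 |
| $(.245,\ .49)$ | .211 | 2 | 4 | .199 / .164 | 4 | 18 |
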